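# ESTIMATION FOLLOWING MANY STOCHASTIC APPROXIMATION EXPERIMENTS: THE MINIMAX RISK FOR THE MEAN ROOT

Claude

*Autonomous unpublished manuscript*

Running Head: Estimating a mean root

AMS subject classification: Primary 62L20; Secondary 62L05, 62C20, 65C05

Keywords and Phrases: stochastic approximation, sequential design, cost of control, multilevel estimation, unbiased estimation

## Abstract

Each subject in an unknown population has its own regression function from $R^p$ to $R^p$. A total of $N$ observations can be allocated sequentially to subjects and design points, and the population mean of the roots is to be estimated. We assume bounded roots, slopes between $b$ and $B$, and smoothness of order $s>1$ at the root. The errors have total variance at most $p\sigma^2$ and a bounded moment of order $\max(4,s)$. With $V=p\sigma^2/b^2$, the minimax mean squared error is shown to be asymptotic to $4V(\log\log N/\log s)^2/N$. If the designs must converge to the roots at the Robbins-Monro rate, the minimax risk over all estimators has the larger order $(\log N)^2/N$. The exact asymptotic risk is found for all slower algebraic rates of convergence. For a single regression function, with expected sample size at most $n$ and bias at most $n^{-r}$, the minimax risk is asymptotic to $(2k+1)^2V/n$ whenever $s^k<2r<s^{k+1}$, $k=0,1,\ldots$.

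## §1. Introduction

Suppose that the $m^{th}$ observation on subject $i$ is

$$Y_{im}=M_i(X_{im})+\varepsilon_{im},\qquad m=1,\ldots,T_i. \tag{1.1}$$

Here $X_{im}\in R^p$ is chosen by the experimenter, $\varepsilon_{im}$ has conditional mean zero, and $M_i$ is an unknown function with root $\theta_i$. The subjects are a random sample from a population, and we wish to estimate $\mu=E\theta_i$ with $\sum T_i\le N$. For instance, $\theta_i$ may be the dose at which patient $i$ reaches a target response, or the solution of a stochastic program in the $i^{th}$ random scenario.

For one subject, the first-order theory is well understood. The recursion of Robbins and Monro (1951),

$$X_{m+1}=X_m-am^{-1}Y_m, \tag{1.2}$$

converges at the rate $m^{-1/2}$ if $a$ is large enough (Chung, 1954). Its control cost $C_n=\sum_{m\le n}|X_m-\theta|^2$ then grows only logarithmically. Venter (1967) attained the smallest asymptotic variance by spreading the design in order to estimate the slope, at an algebraic cost. Lai and Robbins (1979, 1981), and Wei (1987) in several dimensions, attained it at logarithmic cost.

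Frees and Ruppert (1986, 1990) treated (1.2) purely as a design. They showed that a least-squares fit made afterwards is efficient even when $X_n$ is not. They then asked how the experiment should be designed when control is of no interest and any estimator may be used. For one subject, first-order efficiency hardly distinguishes among the candidates. All the designs just mentioned permit it, as do the slowly converging designs of Ruppert (1988) and Polyak and Juditsky (1992). Later work has refined the remainder terms; see Sheshukova et al. (2025).

We answer the question of Frees and Ruppert for model (1.1), where the choice of design turns out to determine the rate. Assume that the roots are bounded, the slopes lie between $b$ and $B$, the functions have smoothness $s>1$ at their roots, and the errors have total variance at most $p\sigma^2$ and a bounded higher moment. The precise conditions are A1-A3 of §2. Put $V=p\sigma^2/b^2$. The minimax mean squared error over all sequential designs and estimators is asymptotic to

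$$\frac{4V}{N}\Big(\frac{\log\log N}{\log s}\Big)^2 .$$

Thus $\mu$ cannot be estimated uniformly at the rate $N^{-1/2}$, however large $s$ is. For designs that converge at the Robbins-Monro rate, the minimax risk has order $(\log N)^2/N$. No choice of estimator recovers the loss. We also find the exact trade-off between the rate of convergence of the design and the risk.

The same analysis applies to one subject when the bias must be very small, as it must be when many independent estimates are to be averaged. With expected sample size at most $n$ and bias at most $n^{-r}$, the minimax risk is asymptotic to $V/n$ for $1<2r<s$. It is asymptotic to $9V/n$ for $s<2r<s^2$, to $25V/n$ for $s^2<2r<s^3$, and so on.

The closest earlier results are upper bounds based on the multilevel method of Heinrich (2001) and Giles (2008) and on its randomized form (Rhee and Glynn, 2015). Asi et al. (2021) applied this method to stochastic gradient iterations for strongly convex functions. They obtained bias $\delta$ with variance and expected sample size each of order $\log(1/\delta)$. Hu et al. (2023) used a similar construction for a population of optimization problems. In our problem that construction gives the risk $(\log N)^2/N$. Blanchet and Glynn (2015) and Blanchet, Glynn and Pei (2019) obtained exactly unbiased estimates of smooth optimizers, with finite variance and finite expected sample size. They assume that each sampled function can be evaluated at every $x$. Corollary 3.1 shows that no such estimate exists, uniformly over our class, when an observation is one response at one point.

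Adaptive allocation among units that supply independent, identically distributed observations has been studied by Lee and Valiant (2021), by Wang et al. (2022), and in two recent preprints (arXiv:2612.50815, arXiv:2612.50848). Our lower bounds have a different source: the root has to be located before the function can be observed there. Their main ingredient is an information inequality for arbitrary sequential designs, Lemma 4.5.

## §2. Estimating the Mean Root

This section gives the notation, the assumptions and the results for a population. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|U\|_q=(E|U|^q)^{1/q}$. Fix $p\ge1$, $s>1$, $0<b<B$, $L>0$ and $\sigma>0$. Let $d$ be the largest integer smaller than $s$, and put

$$q=\max(4,s),\qquad \eta=\min(1,s-1),\qquad V=p\sigma^2/b^2.$$

Fix a finite $\sigma_q$ at least as large as the $L^q$ norm of a $N(0,\sigma^2I_p)$ vector.

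A *subject* is a Markov kernel that gives the distribution of the response $Y\in R^p$ at each $x\in R^p$. Every response is drawn from this kernel, conditionally on the past. Write $M(x)$ for its mean. Let $\mathcal Q$ be the class of subjects satisfying the following conditions.

**A1.** For some $\theta\in[-1,1]^p$ and all $x$, $(x-\theta)'M(x)\ge b|x-\theta|^2$ and $|M(x)|\le B|x-\theta|$.

**A2.** There is a polynomial map $P$ of degree at most $d$, whose nonlinear terms have coefficients bounded by $L$, such that $|M(x)-P(x-\theta)|\le L|x-\theta|^s$ for all $x$.

**A3.** At every $x$, $E|Y-M(x)|^2\le p\sigma^2$ and $\|Y-M(x)\|_q\le\sigma_q$.

*Remarks:* For $s\le2$, A2 is a uniform version of the expansion assumed by Frees and Ruppert. The linear part $\dot M$ of $P$ need not be symmetric. The error distribution may depend on the subject and on $x$.

A *population* $G$ is a probability distribution on a measurably parametrized subset of $\mathcal Q$. Its mean root is $\mu(G)$. Subjects are drawn independently from $G$. A *procedure* takes at most $N$ observations and then reports an estimate $\hat\mu$. Before each observation it selects a subject, new or old, and a design point. It may use all earlier data and an independent randomization. Define

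$$R_N=\inf\ \sup_G\ E_G|\hat\mu-\mu(G)|^2,$$

where the infimum is over all procedures.

**Theorem 2.1**

Under A1-A3, as $N\to\infty$,

$$R_N\sim\frac{4V}{N}\Big(\frac{\log\log N}{\log s}\Big)^2. \tag{2.1}$$

To bring in control, let $0<\gamma\le1$ and require that, for every $G$,

$$E_G\sum_i\sum_{m=1}^{T_i}m^\gamma|X_{im}-\theta_i|^2\le KN. \tag{2.2}$$

This says that, on average over the experiment, the $m^{th}$ design point of a subject is within a multiple of $m^{-\gamma/2}$ of its root. Let $R_N(\gamma,K)$ be the minimax risk over procedures satisfying (2.2).

**Theorem 2.2**

Assume A1-A3. There is a $K_0$, depending only on the constants in those assumptions, such that the following hold for each fixed $K\ge K_0$.

(i) If $0<\gamma<1$ and $g=\min(s,1/\gamma)$, then

$$R_N(\gamma,K)\sim\frac{4V}{N}\Big(\frac{\log\log N}{\log g}\Big)^2 .$$

(ii) There are positive constants $c_1,c_2$ such that, for all large $N$,

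$$c_1(\log N)^2/N\le R_N(1,K)\le c_2(\log N)^2/N .$$

*Remarks:* Suppose each subject receives the design (1.2), with $X_1=0$, $a>1/(2b)$ and a preassigned sample size. Then $e_m=E|X_m-\theta|^2$ satisfies

$$e_{m+1}\le(1-2ab/m+a^2B^2/m^2)e_m+a^2p\sigma^2/m^2.$$

Hence $me_m$ is uniformly bounded, and (2.2) holds with $\gamma=1$ for some $K$. Every estimator following such an experiment therefore has maximum risk exceeding $R_N$ by a factor of order at least $(\log N/\log\log N)^2$.

Condition (2.2) also holds when the sample sizes are preassigned and a subject with $T$ observations has expected cost at most $KT^{1-\gamma}$. By (i), the constraint has no asymptotic effect on the risk exactly when $\gamma\le1/s$.

*Further remarks:* The procedure attaining (2.1) uses preassigned sample sizes. Most subjects receive one short experiment. A smaller group receives one longer experiment, followed by many repetitions of the short one, each started from the beginning. The difference between the results measures the bias of the short experiment. A still smaller group measures the bias of the longer experiment, and so on. The repetitions move the design away from a root that is already well located, which is what (2.2) restricts.

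The lower bounds use only normal errors and infinitely differentiable gradients of strongly convex functions. They remain true if the error distribution and $\dot M$ are known.

## §3. Estimating One Root with Small Bias

Now let there be a single unknown subject in $\mathcal Q$. A procedure consists of a sequential design, a stopping time $T$ and an estimate $\hat\theta$, all possibly randomized. Let $R^*_n(r)$ be the infimum of $\sup_{\mathcal Q}E|\hat\theta-\theta|^2$ over procedures such that

$$ET\le n\quad\text{and}\quad|E\hat\theta-\theta|\le n^{-r}\qquad\text{for every subject in }\mathcal Q. \tag{3.1}$$

**Theorem 3.1**

Assume A1-A3. If $k\ge0$ is an integer and $s^k<2r<s^{k+1}$, then

$$nR_n^*(r)\to(2k+1)^2V .$$

*Remarks:* For $k=0$ the limit is the usual efficient variance at the least favorable slope. Thus efficiency is compatible with bias $n^{-r}$ for every $r<s/2$. Requiring any $r>s/2$ multiplies the minimax risk by at least nine.

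**Corollary 3.1**

No procedure is unbiased for every subject in $\mathcal Q$ while both $ET$ and $E|\hat\theta-\theta|^2$ are bounded on $\mathcal Q$.

Indeed, the average of $\lfloor n/\sup ET\rfloor$ independent copies of such a procedure would satisfy (3.1) for every $r$. Its risk would be at most a fixed multiple of $1/n$, which contradicts Theorem 3.1 for large $k$.

## §4. Properties of Sequential Designs

There are five lemmas in this section, all concerning one subject. The first three construct the experiments used in the upper bounds. The fourth describes a family of regression functions, and the fifth bounds the information that any design can obtain about that family.

The letter $C$ denotes a constant that does not depend on the subject or the sample sizes. Write $\bar Y_\ell(x)$ for the mean of $\ell$ new responses at $x$. By A3 and the Marcinkiewicz-Zygmund inequality, conditionally on the past,

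$$\|\bar Y_\ell(x)-M(x)\|_q\le C\ell^{-1/2}.$$

By A1 and A2, $\dot M$ belongs to the closed convex set

$$\mathcal A=\{A:\ x'Ax\ge b|x|^2,\ |Ax|\le B|x|\text{ for all }x\},$$

and

$$|M(x)-\dot M(x-\theta)|\le C|x-\theta|^{1+\eta}\quad\text{for all }x. \tag{4.1}$$

Here $\dot M(x-\theta)$ is a matrix times a vector. Every $A\in\mathcal A$ satisfies $|A^{-1}x|\le|x|/b$.

We first use a Robbins-Monro process run in batches. Put $\lambda=(1-b^2/B^2)^{1/2}$, $U_0=0$, and

$$U_{j+1}=U_j-bB^{-2}\,\bar Y_{\lceil\lambda^{-j}\rceil}(U_j). \tag{4.2}$$

**Lemma 4.1**

The design point $X_m$ of the $m^{th}$ observation in (4.2) satisfies $\|X_m-\theta\|_q\le Cm^{-1/2}$.

*Proof:* By A1, $|x-bB^{-2}M(x)-\theta|\le\lambda|x-\theta|$. Hence

$$\|U_{j+1}-\theta\|_q\le\lambda\|U_j-\theta\|_q+C\lambda^{j/2},$$

which gives $\|U_j-\theta\|_q\le C\lambda^{j/2}$. If observation $m$ belongs to the batch taken at $U_j$, then $m\le C\lambda^{-j}$. ∎

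The next construction combines a slope estimate of Venter's type with the generalized jackknife of Schucany, Gray and Owen (1971). Widely separated sample sizes preserve efficiency, a device also used by Koltchinskii and Li (2023).

**Lemma 4.2**

Fix $0<\delta<1$. For all large $n$ there is an experiment with exactly $n$ observations, and an estimate $\hat\theta_n$, such that uniformly on $\mathcal Q$,

$$E|\hat\theta_n-\theta|^2\le\frac{V+o(1)}n,\qquad|E\hat\theta_n-\theta|\le n^{\delta-s/2},\qquad EC_n\le n^\delta. \tag{4.3}$$

*Proof:* Constants may depend on $\delta$. Put $\ell=\lfloor n(\log n)^{-3/2}\rfloor$ and $c=\min(\delta,\eta)/4$.

*Slope estimate.* Run (4.2) for $\ell$ observations and let $z=\ell^{\delta/4-1/2}$. Form the matrix with columns

$$\{\bar Y_\ell(X_\ell+ze_i)-\bar Y_\ell(X_\ell)\}/z,\qquad i=1,\ldots,p,$$

where the $e_i$ are the coordinate vectors. By (4.1) and Lemma 4.1, its $L^2$ distance from $\dot M$ is at most $C(z^\eta+\ell^{-1/2}/z)\le C\ell^{-c}$. Project it onto $\mathcal A$, and let $\Gamma$ be the inverse of the projection. Then

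$$|\Gamma x|\le|x|/b,\qquad\|I_p-\Gamma\dot M\|_2\le C\ell^{-c}. \tag{4.4}$$

This takes at most $C\ell$ observations and has expected cost at most $C\ell^{\delta/2}$.

*Bias reduction.* Call an estimate $U$ a *pilot* if it uses a nonrandom number $O(\ell)$ of observations, has expected cost $O(\ell^{\delta/2})$, and satisfies $\|U-\theta\|_q=O(\ell^{-1/2})$. By Lemma 4.1, $X_\ell$ is a pilot.

Let $U$ be a pilot with bias $\zeta=EU-\theta$. For an integer $J\ge d$, define

$$\mathcal J=\{1,\ldots,d-1\}\cup\{J\},\qquad\omega_j=\prod_{i\in\mathcal J,\ i\ne j}\frac j{j-i}.$$

By Lagrange interpolation, $\sum_{j\in\mathcal J}\omega_jf(1/j)=f(0)$ for every polynomial $f$ of degree at most $d-1$. Also, $\omega_J=1+O(1/J)$ and $\omega_j=O(1/J)$ for $j<d$.

Generate $J$ independent copies of $U$, and let $\bar U_j$ be the mean of the first $j$. Generate $\Gamma$ independently. For nonrandom sample sizes $\ell_j\ge\ell$, set

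$$U^+=\bar U_J-\Gamma\sum_{j\in\mathcal J}\omega_j\bar Y_{\ell_j}(\bar U_j). \tag{4.5}$$

Consider a mixed central moment of $\bar U_j$ of order $u$, where $2\le u\le d$. It is a sum over partitions of $u$ objects with no singleton block. A partition with $l\le u/2$ blocks contributes a fixed multiple of $j^{-u}j(j-1)\cdots(j-l+1)$. This is a polynomial in $1/j$ of degree at most $u-1$, with no constant term. Consequently $EP(\bar U_j-\theta)$ is a polynomial in $1/j$ of degree at most $d-1$, with constant term $P(\zeta)$.

By A2, the sum in (4.5) therefore has mean

$$P(\zeta)+O(\ell^{-s/2})=\dot M\zeta+O(|\zeta|^2+\ell^{-s/2}).$$

The sum is independent of $\Gamma$, and $|\zeta|\le C\ell^{-1/2}$. By (4.4), uniformly in $J$,

$$|EU^+-\theta|\le C\ell^{-c}|\zeta|+C\ell^{-s/2}. \tag{4.6}$$

When $J=d$ and every $\ell_j=\ell$, A1 and (4.4) show that $U^+$ is again a pilot. After $\lceil s/(2c)\rceil$ repetitions we have a pilot with bias $O(\ell^{-s/2})$.

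*Final step.* Apply (4.5) to this pilot with $J=\lceil\log n\rceil$ and $\ell_j=\ell$ for $j<d$. Let $\ell_J$ be the number of observations remaining, so that $\ell_J=n-O(J\ell)\sim n$. Call the result $\hat\theta_n$. The bias bound follows from (4.6). The expected cost is $O(J\ell^{\delta/2}+n/\ell)$, which is at most $n^\delta$ for large $n$.

With $\bar\varepsilon=\bar Y_{\ell_J}(\bar U_J)-M(\bar U_J)$,

$$\begin{aligned}\hat\theta_n-\theta={}&-\Gamma\bar\varepsilon+(I_p-\Gamma\dot M)(\bar U_J-\theta)-\Gamma\{M(\bar U_J)-\dot M(\bar U_J-\theta)\}\\&-\Gamma\Big\{(\omega_J-1)\bar Y_{\ell_J}(\bar U_J)+\sum_{j<d}\omega_j\bar Y_\ell(\bar U_j)\Big\}.\end{aligned}$$

The first term has $L^2$ norm at most $(V/\ell_J)^{1/2}$. The other three have $L^2$ norms $O(\ell^{-c-1/2})$, $O(\ell^{-(1+\eta)/2})$ and $O(\ell^{-1/2}/J)$. Each of these is $o(n^{-1/2})$. ∎

For $n'<n$, let $\Delta(n',n)$ be $\hat\theta_n$ minus the mean of $\lfloor n/n'\rfloor$ copies of $\hat\theta_{n'}$. All these experiments are run independently on the same subject. Together they use at most $2n$ observations, and $E\Delta(n',n)=E\hat\theta_n-E\hat\theta_{n'}$.

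**Lemma 4.3**

Let $1<g_1<s-2\delta$. If $n'\to\infty$, $n/n'\to\infty$ and $n\le2(n')^{g_1}$, then uniformly on $\mathcal Q$,

$$E|\Delta(n',n)|^2\le(2V+o(1))/n .$$

If also $g_1(\gamma+\delta)\le1$, then the design points of this experiment satisfy $E\sum_mm^\gamma|X_m-\theta|^2\le8n$.

*Proof:* By (4.3), each of the two independent parts of $\Delta$ has total variance at most $(V+o(1))/n$. Moreover, $|E\Delta|^2\le4(n')^{2\delta-s}=o(1/n)$.

The expected cost is at most $2n^{1+\delta}/n'$, and each weight $m^\gamma$ is at most $2n^\gamma$. Since $n^{\gamma+\delta}\le2n'$, the product of these bounds is at most $8n$. ∎

We turn to the lower bounds. For the rest of this section, $p=1$ and the errors are independent $N(0,\sigma^2)$ variables.

Fix $\beta$ with $b<\beta<(b+B)/2$, and put $\bar\beta=2\beta-b$. Let $\phi$ be infinitely differentiable, with $0\le\phi\le1$, $\phi=1$ on $[-1/2,1/2]$, and $\phi=0$ outside $(-1,1)$. Choose $0<\kappa\le1/8$ so that

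$$\beta\kappa\sup|\phi'|\le\beta-b,\qquad2\cdot4^s\beta\kappa\le L.$$

Take integers $k\ge0$ and $I\ge2$, and a number $0<\alpha\le1/4$. Set $a_0=\rho_0=\alpha$, and for $j\ge1$ define

$$h_j=4^{-I}\rho_{j-1},\qquad a_j=\kappa h_j^s,\qquad\rho_j=\begin{cases}a_j/I&\text{in Case A},\\h_j^{1/\gamma}&\text{in Case B}.\end{cases} \tag{4.7}$$

Case A will be used for unrestricted designs and Case B for designs satisfying (2.2). In both cases, for $j\ge1$,

$$\rho_j\le h_j,\qquad h_{j+1}\le h_j/16,\qquad a_{j+1}\le a_j/16,\qquad a_j\le h_j/8.$$

For $v=(v_0,\ldots,v_k)$ and $j\ge1$, let $u_j$ be the point of $[-a_j,a_j]$ nearest to $v_j$. Put $c_1=v_0$, $c_{j+1}=c_j+u_j$ and $\theta=c_{k+1}$. Define

$$M_v(x)=\beta\Big\{x-v_0-\sum_{j=1}^ku_j\phi_j(x)\Big\},\qquad\phi_j(x)=\phi\big((x-c_j)/h_j\big). \tag{4.8}$$

Call $\{|x-c_j|<h_j\}$ *window $j$*, and $\{|x-c_j|\le h_j/2\}$ *core $j$*. Write $D_j(x)=\partial M_v(x)/\partial v_j$, which exists for almost every $v$. Let $\chi_0=1$, and $\chi_j=1\{|v_j|<a_j\}$ for $j\ge1$.

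**Lemma 4.4**

(i) Window $j+1$ is contained in core $j$. Every $x$ outside core $j$ satisfies $|x-\theta|\ge h_j/4$.

(ii) $M_v(\theta)=0$, $b\le M_v'\le\bar\beta$, and $|M_v(x)-\beta(x-\theta)|\le L|x-\theta|^s$.

(iii) For $0\le j\le k$, $|D_j|\le\bar\beta$ and $|2D_j-D_0|\le\bar\beta$. For $j\ge1$, $D_j=0$ outside window $j$ and $D_j=\chi_jD_0$ on core $j$.

*Proof:* Part (i) follows from $a_j+h_{j+1}<h_j/2$ and $|\theta-c_j|\le2a_j\le h_j/4$.

By (i), at most one $\phi_j'$ is nonzero at any point. Hence $|M_v'-\beta|\le\beta\kappa\sup|\phi'|\le\beta-b$. Next,

$$M_v(x)-\beta(x-\theta)=\beta\sum_ju_j(1-\phi_j(x)).$$

This vanishes if $x$ lies in every core, as $\theta$ does. Otherwise, let $j$ be the first index for which $x$ is outside core $j$. The expression is then bounded in absolute value by $2\beta a_j\le2\beta\kappa(4|x-\theta|)^s$. This proves (ii).

Since $v_0$ is a translation parameter, $D_0=-M_v'$. For $j\ge1$,

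$$D_j=\chi_j\beta\Big\{-\phi_j+\sum_{l>j}u_l\phi_l'\Big\}.$$

On core $j$ this equals $\chi_jD_0$, so that $|2D_j-D_0|=|D_0|$. Off core $j$ it equals $-\chi_j\beta\phi_j$, so that

$$|2D_j-D_0|\le\beta|1-2\chi_j\phi_j|+\beta-b\le\bar\beta.\qquad∎$$

Now make $v$ random. Let $t_0=a_k/4$ and $|t|\le t_0$. Under the population $G_t$, the $v_j$ are independent. The variable $(v_0-t)/\alpha$ has density proportional to $(1-x^2)^6$ on $[-1,1]$. For $j\ge1$, $v_j$ has the Laplace distribution with center $2t$ and scale $a_j/I$. Then $|\theta-t|\le2\alpha$, so $|\theta|\le1$ and all these subjects belong to $\mathcal Q$.

The mean root $\psi(t)=E_t\theta$ satisfies

$$\psi'(t)=1+2\sum_{j=1}^kP_t(|v_j|<a_j)\ge(2k+1)(1-e^{-I/2}). \tag{4.9}$$

Let $f_j$ be the density of $v_j$, and let $w_j=-(f_j'/f_j)(v_j)$. Then $\|w_0\|_4\le C/\alpha$, and $|w_j|=I/a_j$ for $j\ge1$. If $v$ were observed, the score for $t$ would be $w=w_0+2\sum_{j\ge1}w_j$.

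Consider any sequential design with a bounded stopping time $T\ge0$. That is, $X_m$ and the event $\{T\ge m\}$ are determined by $Y_1,\ldots,Y_{m-1}$ and a randomization $\xi$ that is independent of $v$ and the errors. Let $\mathcal G$ be generated by $\xi,T,Y_1,\ldots,Y_T$. The score of the observed data is $S=E(w\mid\mathcal G)$.

By (4.9), the mean root moves about $2k+1$ times as fast as $t$. The next lemma shows that an observation nevertheless carries essentially no more information than it would about the translation of a single line by $t$.

**Lemma 4.5**

Let $H=0$ in Case A, and $H=E\sum_{m\le T}m^\gamma|X_m-\theta|^2$ in Case B. Then

$$ES^2\le\frac{\bar\beta^2}{\sigma^2}\,ET+o_I\,\{ET+\alpha^{-2}P(T\ge1)+H\}, \tag{4.10}$$

where $o_I\to0$ as $I\to\infty$, and $o_I$ does not depend on $k$, $\alpha$, $t$ or the design.

*Proof:* The event $\{T=0\}$ is determined by $\xi$, and $S=0$ on it. By conditioning on its complement, we may assume $T\ge1$. Put $\Lambda=ET+\alpha^{-2}$. In this proof, $C$ does not depend on $I$, $k$, $\alpha$, $t$ or the design.

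*Step 1: two identities.* Define

$$Z_j(m)=\sigma^{-2}\sum_{l\le m\wedge T}D_j(X_l)\varepsilon_l .$$

These are martingales for the filtration generated by $v,\xi,\varepsilon_1,\ldots,\varepsilon_m$. For $c\ge2$, the Burkholder-Rosenthal inequality (Burkholder, 1973) bounds the $c^{th}$ moment of the maximum of a martingale by a constant times $E\langle Z\rangle^{c/2}+E\sum|\Delta Z|^c$. Here $\langle Z\rangle$ is the predictable quadratic variation and $\Delta Z$ denotes the increments. Since $|D_j|\le B$,

$$E\max_{l\le m}|Z_j(l)|^c\le C\,E(T\wedge m)^{c/2},\qquad c=3,4. \tag{4.11}$$

The conditional density of $v$ given $\mathcal G$ is proportional to

$$\prod_jf_j(v_j)\prod_{m\le T}\exp\{-(Y_m-M_v(X_m))^2/(2\sigma^2)\}.$$

As a function of $v_j$, it is absolutely continuous, vanishes at infinity, and has logarithmic derivative $Z_j(T)-w_j$. Thus $Z_j(T)-w_j$ has mean zero given $\mathcal G$ and the other coordinates of $v$. As $\chi_j$ does not involve $v_0$,

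$$E(w_j\mid\mathcal G)=E(Z_j(T)\mid\mathcal G),\qquad E\big(\chi_j(w_0-Z_0(T))\mid\mathcal G\big)=0. \tag{4.12}$$

*Step 2: the chance of hitting a window.* On $\{T\ge m\}$, condition on $\xi$, on $Y_1,\ldots,Y_{m-1}$, and on $v_1,\ldots,v_k$. Then $X_m$ lies in window $l$ exactly when $v_0$ lies in a fixed interval of length $2h_l$. The conditional density $f$ of $v_0$ has logarithmic derivative $Z_0(m-1)-w_0$, and $\sup f\le\frac12\int|f'|$. Therefore

$$P(T\ge m,\ X_m\in\text{window }l)\le h_l\,E\big[1\{T\ge m\}\,|Z_0(m-1)-w_0|\big]. \tag{4.13}$$

*Step 3: decomposition of the score.* For $0\le j<k$ and $1\le i\le I$, let

$$m_{ji}=2^i\lceil I^2/\rho_j^2\rceil.$$

When these numbers are listed in lexicographic order of $(j,i)$, each is at least twice its predecessor, because $\rho_{j+1}\le4^{-I}\rho_j$. By (4.7),

$$1/\rho_j\le m_{ji}^{1/2}/I,\qquad h_{j+1}m_{ji}^{1/2}\le1/I. \tag{4.14}$$

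Summing geometric series gives, for $c=3/2$ and $c=2$,

$$\sum_{j,i}(T\wedge m_{ji})^c\,m_{ji}^{1-c}\le CT. \tag{4.15}$$

Fix $i$ for the moment. Write $m_j=m_{ji}$, with $m_{-1}=0$ and $m_k=\infty$. Let $j(m)$ be the index for which $m_{j(m)-1}<m\le m_{j(m)}$. Put

$$w_j^*=\begin{cases}w_j&\text{in Case A},\\Z_j(T)+\chi_j(w_0-Z_0(T))&\text{in Case B}.\end{cases}$$

Since $T$ is $\mathcal G$-measurable, (4.12) shows that $S=E(W\mid\mathcal G)$, where

$$W=-Z_0(T)+2\sum_{j=0}^k\big[Z_j(T)1\{T\le m_j\}+w_j^*1\{T>m_j\}\big].$$

Use $Z_j(T)1\{T\le m_j\}=Z_j(m_j)-Z_j(m_j)1\{T>m_j\}$ to write

$$W=W_0+2(W_1+W_2+W_3+W_4),$$

where

$$W_0=\sigma^{-2}\sum_{m\le T}(2D_{j(m)}-D_0)(X_m)\,\varepsilon_m,\qquad W_1=\sum_{j=1}^kZ_j(m_{j-1}).$$

In Case A the remaining terms are

$$W_2=w_01\{T>m_0\},\qquad W_3=\sum_{1\le j<k}w_j1\{T>m_j\},\qquad W_4=-\sum_{0\le j<k}Z_j(m_j)1\{T>m_j\}.$$

In Case B they are

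$$W_2=w_0\sum_{0\le j<k}\chi_j1\{T>m_j\},\qquad W_4=-\sum_{0\le j<k}\chi_jZ_0(m_j)1\{T>m_j\},$$

$$W_3=\sigma^{-2}\sum_{m\le T}\ \sum_{1\le j<j(m)}(D_j-\chi_jD_0)(X_m)\,\varepsilon_m.$$

By Lemma 4.4(iii),

$$EW_0^2\le\bar\beta^2\sigma^{-2}ET. \tag{4.16}$$

It remains to show that the other four terms are small.

*Step 4: the term $W_1$.* The coefficient of $\varepsilon_m$ in $W_1$ is $\sigma^{-2}\sum_{l>j(m)}D_l(X_m)$. Its absolute value is at most $C\nu_m$, where $\nu_m$ is the number of windows $l>j(m)$ that contain $X_m$. Because the windows are nested,

$$\nu_m^2\le2\sum_{l>j(m)}(l-j(m))\,1\{X_m\in\text{window }l\}.$$

Apply (4.13) together with $\sum_{l>j}(l-j)h_l\le Ch_{j+1}$. Then use $xy\le x^{3/2}+y^3$ and (4.11). This gives

$$\begin{aligned}EW_1^2&\le C\sum_{0\le j<k}h_{j+1}\,E\Big[(T\wedge m_j)\big(|w_0|+\max_{m\le m_j}|Z_0(m)|\big)\Big]\\&\le C\sum_{0\le j<k}h_{j+1}\{E(T\wedge m_j)^{3/2}+\alpha^{-3}\}.\end{aligned}$$

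By (4.14), (4.15) and $\sum_jh_j\le2\cdot4^{-I}\alpha$, we conclude that $EW_1^2\le C\Lambda/I$.

*Step 5: the terms $W_2$ and $W_3$.* The number of $j\ge0$ with $m_j<T$ is at most $C(T/m_0)^{1/4}$. Hence, in both cases,

$$EW_2^2\le C\|w_0\|_4^2\,(ET/m_0)^{1/2}\le C\alpha^{-1}(ET)^{1/2}/I\le C\Lambda/I.$$

In Case A, $|w_j|=1/\rho_j\le m_j^{1/2}/I$ for $1\le j<k$. Thus $|W_3|\le CT^{1/2}/I$.

In Case B, parts (i) and (iii) of Lemma 4.4 give

$$|(D_j-\chi_jD_0)(x)|\le C|x-\theta|/h_j.$$

For $1\le j<j(m)$ we have $1/h_j=\rho_j^{-\gamma}\le I^{-\gamma}m^{\gamma/2}$, and the numbers $1/h_j$ increase geometrically. The coefficient of $\varepsilon_m$ in $W_3$ is therefore at most $CI^{-\gamma}m^{\gamma/2}|X_m-\theta|$ in absolute value. Hence $EW_3^2\le CI^{-2\gamma}H$.

*Step 6: the term $W_4$.* This term need not be small for a given $i$, but its average $\bar W_4$ over $i=1,\ldots,I$ is small. Let $\tilde Z_j=Z_j$ in Case A and $\tilde Z_j=\chi_jZ_0$ in Case B. Define

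$$\Xi=\sum_{j,i}\tilde Z_j(m_{ji})^4/m_{ji}.$$

By (4.11) and (4.15), $E\Xi\le C\,ET$. Since $|\tilde Z_j(m_{ji})|\le(m_{ji}\Xi)^{1/4}$,

$$|\bar W_4|\le I^{-1}\Xi^{1/4}\sum_{j,i}m_{ji}^{1/4}1\{T>m_{ji}\}\le CI^{-1}(\Xi T)^{1/4}.$$

The Cauchy-Schwarz inequality now gives $E\bar W_4^2\le CI^{-2}ET$.

The identity $S=E(W\mid\mathcal G)$ holds for every $i$, and hence for the average of $W$ over $i$. Conditional expectation does not increase the $L^2$ norm. Therefore (4.16) and Steps 4-6 give

$$\|S\|_2\le(\bar\beta/\sigma)(ET)^{1/2}+o_I\,(\Lambda+H)^{1/2}.$$

Squaring proves (4.10). ∎

## §5. Proofs of the Results of Sections 2 and 3

We prove the upper bounds first.

*Upper bounds in Theorems 2.1 and 2.2(i):* For Theorem 2.1, put $g=s$ and $\gamma=0$. Fix $1<g_1<g$. Choose $\delta>0$ so that $g_1<s-2\delta$ and $g_1(\gamma+\delta)\le1$. Let $k$ be the largest integer such that

$$N^{g_1^{-k-1}}\ge(\log\log N)^{1/(2s)},$$

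and put $n_j=\lceil N^{g_1^{j-k-1}}\rceil$ for $0\le j\le k$. Then

$$k\sim\log\log N/\log g_1,\qquad n_0\to\infty,\qquad n_0=o(k).$$

Also, $n_j\le2n_{j-1}^{g_1}$, and $n_j/n_{j-1}\to\infty$ uniformly in $j$.

Use $k+1$ disjoint groups of subjects. Group 0 has $\lfloor N/((k+1)n_0)\rfloor$ members, each of which supplies $\hat\theta_{n_0}$. Group $j\ge1$ has $\lfloor N/(2(k+1)n_j)\rfloor$ members, each of which supplies $\Delta(n_{j-1},n_j)$. The group sizes tend to infinity uniformly, and at most $N$ observations are used. By (4.3) and Lemma 4.3, condition (2.2) holds with $K=4$.

Let $\hat\mu$ be the sum of the $k+1$ group means. Its expectation telescopes to $E_G\hat\theta_{n_k}$, so its squared bias is at most $n_k^{2\delta-s}\le1/N$. Since the roots are bounded, group 0 contributes $O(kn_0/N)=o(k^2/N)$ to the total variance. By Lemma 4.3, each of the other $k$ groups contributes at most

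$$\frac{2V+o(1)}{n_j}\cdot\frac{2(k+1)n_j}N=(4V+o(1))\frac kN .$$

The risk is therefore at most $(4V+o(1))k^2/N$, uniformly in $G$. Let $g_1$ increase to $g$. ∎

*Upper bound in Theorem 2.2(ii):* Choose $k$ with $2^k\le N/(\log N)^2<2^{k+1}$. For $1\le j\le k$, take $\lfloor N/(k2^j)\rfloor$ new subjects. Run (4.2) for $2^j$ observations on each, and record $X_{2^j}-X_{2^{j-1}}$. Let $\hat\mu$ be the sum of the group means. This is the construction of Asi et al. (2021) with fixed group sizes.

Since $X_1=0$, we have $E\hat\mu=E_GX_{2^k}$. By Lemma 4.1, the squared bias is $O(2^{-k})$ and each group mean has total variance $O(k/N)$. The same lemma gives (2.2) with $\gamma=1$ and a constant $K_0$, which we may take to be at least 4. ∎

*Upper bound in Theorem 3.1:* Choose $1<g_1<s$ with $g_1^{k+1}>2r$, and choose $0<\delta<1$ with $g_1<s-2\delta$. Put $n_0=\lfloor n/(2k+1)\rfloor$ and $n_j=\lceil n_0^{g_1^j}\rceil$. Let $\iota_1,\ldots,\iota_k$ be independent Bernoulli variables with means $n_0/n_j$, and set

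$$\hat\theta=\hat\theta_{n_0}+\sum_{j=1}^k\iota_j\,\frac{n_j}{n_0}\,\Delta(n_{j-1},n_j).$$

The experiments are independent, and the $j^{th}$ is performed only if $\iota_j=1$. Thus $ET\le(2k+1)n_0\le n$. The bias equals that of $\hat\theta_{n_k}$, which is at most $n_k^{-g_1/2}\le n^{-r}$ for large $n$. By Lemmas 4.2 and 4.3, the total variance is at most $(V+2kV+o(1))/n_0$. As $2r>1$, the squared bias is $o(1/n)$. ∎

For the lower bounds we use $p$ independent copies of (4.8), one for each coordinate:

$$M(x)=(M_{v^{(1)}}(x_1),\ldots,M_{v^{(p)}}(x_p))'.$$

The errors are $N(0,\sigma^2I_p)$. The vector $v^{(l)}$ has the distribution of §4 with parameter $t_l$, where $(t_1,\ldots,t_p)\in[-t_0,t_0]^p$. By Lemma 4.4(ii), these subjects satisfy A1-A3 with $P(x)=\beta x$. The mean root is $(\psi(t_1),\ldots,\psi(t_p))'$.

*Lower bounds in Theorems 2.1 and 2.2:* Take $\alpha=1/4$. If (2.2) is imposed and $1/\gamma<s$, use Case B and put $g=1/\gamma$. Otherwise use Case A and put $g=s$. Let $k$ be the largest integer with $a_k\ge N^{-1/4}$. By (4.7), $\log(1/h_{j+1})$ equals $g\log(1/h_j)$ plus a positive constant. Hence, for fixed $I$ and $\beta$,

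$$k\sim\log\log N/\log g\quad\text{if }g>1,\qquad\liminf k/\log N>0\quad\text{if }g=1. \tag{5.1}$$

We bound the Fisher information $F$ about $t_1$ in an arbitrary procedure by reducing to one subject. Lee and Valiant (2021) make a reduction of the same kind for adaptively sampled coins.

Given the data at any stage, the conditional distribution of the vectors $v$ is a product over subjects and coordinates. Each factor has the form displayed in Step 1 of Lemma 4.5. The score for $t_1$ is thus $\sum_iS_i$, where $S_i$ is the conditional mean of the variable $w$ for the first coordinate of subject $i$. As the experiment proceeds, this conditional mean is a square integrable martingale. It starts at zero and changes only when subject $i$ is observed. No two of these martingales change at the same step, so they are orthogonal, and $F=\sum_iES_i^2$.

Fix $i$. Collect into $\xi$ the randomization of the procedure, together with the vectors $v$ and error sequences of all other subjects and of the other coordinates of subject $i$. The first coordinates of the observations on subject $i$ then form a sequential design as in Lemma 4.5, with $T=T_i\le N$. This additional conditioning leaves the conditional distribution of its vector $v$ unchanged, so its score is $S_i$. Sum (4.10) over $i$, using $\sum_iP(T_i\ge1)\le\sum_iET_i\le N$ and, in Case B, (2.2). We obtain

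$$F\le N\{\bar\beta^2/\sigma^2+(17+K)o_I\}, \tag{5.2}$$

where $K$ is omitted in Case A.

Give the $t_l$ independent prior densities $t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$. The density of the data is absolutely continuous in $t_1$, and its score has mean zero. The van Trees inequality (Gill and Levit, 1995), applied conditionally on $t_2,\ldots,t_p$, states that

$$E(\hat\mu_1-\psi(t_1))^2\ge\frac{(E\psi'(t_1))^2}{EF+\pi^2/t_0^2}.$$

Here $t_0^{-2}\le16N^{1/2}$. The same argument applies to every coordinate. By (4.9) and (5.2),

$$\sup_GE_G|\hat\mu-\mu(G)|^2\ge\frac{p\,(2k+1)^2(1-e^{-I/2})^2}{N\{\bar\beta^2/\sigma^2+(17+K)o_I+16\pi^2N^{-1/2}\}}.$$

If $g=1$, this and (5.1) prove the lower bound in Theorem 2.2(ii). If $g>1$, use (5.1) and let first $N\to\infty$, then $I\to\infty$, and finally $\beta\downarrow b$. Since $\bar\beta\to b$, the constant obtained is $4V/(\log g)^2$. ∎

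*Lower bound in Theorem 3.1:* Take a procedure satisfying (3.1), with finite maximum risk $R$. Stop it after $n^*$ observations if it has not stopped already, and in that event report zero. Uniformly on $\mathcal Q$, this changes the mean of the estimate by at most $(R^{1/2}+p^{1/2})(n/n^*)^{1/2}$. It increases the risk by at most $pn/n^*$. By taking $n^*$ large, we may assume that $T$ is bounded, the bias is at most $2n^{-r}$, and the risk is at most $R+n^{-2}$.

Use Case A with the given $k$ and with $\alpha=\tau n^{-1/2}$, where $\tau>0$ is fixed. By (4.7), $t_0$ is a constant multiple of $n^{-s^k/2}$. Since $2r>s^k$, we have $n^{-r}=o(t_0)$.

Put the other coordinates into $\xi$ as before. Lemma 4.5 bounds the information about each $t_l$ by

$$\bar F=n\{\bar\beta^2/\sigma^2+o_I(1+\tau^{-2})\}.$$

The function $E_t\hat\theta_l$ is within $2n^{-r}$ of $\psi(t_l)$. It is absolutely continuous in $t_l$, and its derivative is the covariance of $\hat\theta_l$ with the score. By (4.9), the average of this derivative over $t_l\in[-t_0,t_0]$ is at least

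$$(2k+1)(1-e^{-I/2})-2n^{-r}/t_0.$$

The square of the derivative is at most $\bar F\,\mathrm{Var}_t(\hat\theta_l)$. Average over the cube, apply Jensen's inequality, and sum over $l$. It follows that, for some $t$,

$$\sum_{l=1}^p\mathrm{Var}_t(\hat\theta_l)\ge p\,\{(2k+1)(1-e^{-I/2})-o(1)\}^2/\bar F .$$

On the other hand, $|\theta_l-t_l|\le2\alpha$ for every $l$. Hence the left side is at most

$$\{(R+n^{-2})^{1/2}+2\tau(p/n)^{1/2}\}^2.$$

Take the infimum over procedures and multiply by $n$. Let $n\to\infty$, then $I\to\infty$, then $\tau\downarrow0$ and $\beta\downarrow b$. The result is $\liminf nR^*_n(r)\ge(2k+1)^2V$. ∎

## §6. Concluding Remarks

For a single root, a Robbins-Monro design followed by a suitable estimator loses nothing to first order. Theorems 2.1 and 2.2 show that this fails, in the minimax sense, for the mean root of a population. Most subjects must receive short experiments, so the bias of those experiments has to be measured. That bias depends on the regression functions at some distance from their roots, where a rapidly converging design takes few observations.

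The constants have a simple interpretation. One correction raises the length of the longest experiment to a power just under $s$, so about $\log\log N/\log s$ corrections are needed. Each correction is a contrast between two sets of design points, which doubles both its variance and its sample size. With $k$ corrections and the best division of the observations, the standard error is multiplied by $2k+1$. Lemma 4.5 shows that adaptive allocation, optional stopping and pooling of data across subjects cannot improve on this asymptotically.

Our results are asymptotic and concern the worst case over a class. The quantity $\log\log N$ grows very slowly, and we make no claim that the procedure of §5 should be used unchanged at moderate $N$. That procedure also requires knowledge of $s$, $b$ and $B$. We have not determined the constant in Theorem 2.2(ii), or the behavior in Theorem 3.1 at the boundary values $2r=s^k$. The functions (4.8) are not analytic, and our arguments do not decide whether the rate $N^{-1/2}$ can be attained over a class of analytic regression functions.
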